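\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sz}[1]{\|#1\|}
\newcommand{\swb}{{\small\tt SW-Bridge}}
\renewcommand{\paragraph}[1]{\medskip \noindent {\bf #1.}}

\begin{document}

\title{The Small-Memory Threshold for Cardinality-Constrained\\ Non-Monotone Submodular Maximization\\ over Sliding Windows Is $1-1/\sqrt3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of choosing at most $k$ of the last $W$ items of a stream so as to maximize a non-negative submodular function, given a value oracle on the stored items. We show that the best approximation ratio achievable with small memory is $1-1/\sqrt3\approx0.4226$. For every fixed $\eps>0$ we come within $\eps$ of this ratio while storing $O(k)$ items, up to factors logarithmic in $W$ and in the range of the optimal values. For non-monotone functions the algorithm is randomized and searches its memory exhaustively at query time; a polynomial-time version achieves $0.259$. For monotone functions it is deterministic and runs in polynomial time, improving the previous ratio of $1/3$. Conversely, exceeding $1-1/\sqrt3$ by a constant requires storing $\Omega(\sqrt{W/\log W})$ items for some $k=\Theta(\log W)$, even with unlimited computation. This lower bound holds for non-monotone functions with arbitrary oracle calls, and for monotone functions if only sets of at most $k$ items may be evaluated. In both settings we obtain the optimal ratio for every memory exponent: it is $1-1/\sqrt3$ for exponents below $1/2$, and $1/2$ for exponents in $[1/2,1)$.
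\end{abstract}

\section{Introduction}
\label{sec:intro}

Many summarization tasks ask for $k$ representatives of a data set that is too large to store, with the quality of a summary measured by a submodular function. When the data arrive as a stream and never expire, the best possible guarantee is known. A ratio of $1/2-\eps$ can be achieved with memory nearly linear in $k$, both for monotone functions~\cite{BMKK14} and, with exhaustive search at the end, for non-monotone ones~\cite{AEF+20}. No small-memory algorithm does better than $1/2$~\cite{NTM+18,AEF+20,FNSZ20}.

Often only the $W$ most recent items are of interest. Chen, Nguyen and Zhang~\cite{CNZ16} gave a general reduction from this \emph{sliding window} model to the standard streaming model. It is based on smooth histograms~\cite{BO07} and loses a factor of two, so it yields $1/4-\eps$ under a cardinality constraint. At the same time Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam~\cite{ELVZ17} obtained, for monotone functions, $1/3-\eps$ with small memory and $1/2-\eps$ with memory proportional to $\sqrt W$. Later work covered other objectives~\cite{BEL+19} and other patterns of expiration~\cite{ZSW+19}. To our knowledge, no published small-memory algorithm for general submodular functions exceeds $1/3$, and no published lower bound separates sliding windows from standard streams for this problem. These papers thus leave open how much must be lost because items expire. The corresponding question for $k$-center was answered recently~\cite{GHM26}.

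In this work we answer the question in two settings:
\begin{itemize}
\item[(A)] non-negative submodular functions, which may be evaluated on any set of stored items;
\item[(B)] non-negative monotone submodular functions, which may be evaluated only on sets of at most $k$ stored items.
\end{itemize}
The algorithms of~\cite{BMKK14,CNZ16,ELVZ17} for a cardinality constraint all work in setting~(B), which is also the setting of the lower bound in~\cite{NTM+18}. In both settings the optimal ratios are as follows, where memory is given up to factors polynomial in $k$ and in the logarithms of $W$ and of the range of values.
\begin{center}
\begin{tabular}{lcc}
\hline
stored items & $W^{\mu}$, $0\le\mu<1/2$ & $W^{\mu}$, $1/2\le\mu<1$\\
\hline
optimal ratio & $1-1/\sqrt3$ & $1/2$\\
\hline
\end{tabular}
\end{center}
Our main contributions are the algorithm (Theorem~\ref{thm:main}) and the lower bound (Theorem~\ref{thm:lower}) for $\mu<1/2$. The entry for $\mu\ge1/2$ follows by combining known ideas.

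The algorithm is a reduction to the offline problem. An offline $\alpha$-approximation gives, up to $\eps$, a sliding window algorithm whose ratio $\rho$ satisfies
\[
\frac1\rho=\frac1\alpha+\frac{\sqrt3+1}{2}.
\]
In standard streams Alaluf et al.~\cite{AEF+20} obtain $1/\alpha+1$ on the right-hand side, and the reduction of~\cite{CNZ16} would double that quantity. We add only $0.366\ldots$ to it, and for $\alpha=1$ this is optimal. The dependence of our memory bound on $1/\eps$ is exponential, so the result locates the threshold but is not meant for direct implementation. We do not determine the optimal ratio for monotone functions when larger sets may be evaluated.

\section{Preliminaries}
\label{sec:pre}

The stream is a sequence of distinct items $e_1,e_2,\ldots$ from a finite ground set $V$. Throughout, $f:2^V\to\mathbb{R}_{\ge0}$ is submodular: writing $f(Y|X)=f(X\cup Y)-f(X)$, we have $f(e|X)\ge f(e|X')$ whenever $X\subseteq X'$ and $e\notin X'$. A set is \emph{feasible} if it has at most $k$ items, and \emph{full} if it has exactly $k$. We write $\sz X=|X|/k$.

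The window at time $t$ consists of $e_w,\ldots,e_t$, where $w=\max\{1,t-W+1\}$. Its items are \emph{live}, and $\OPT$ is a feasible set of live items of maximum value. As in~\cite{CNZ16}, we assume $1\le f(\OPT)\le M$ for a given $M\ge2$. An algorithm has ratio $\rho$ if, for every function, stream and time fixed in advance, it returns a feasible set of live items of expected value at least $\rho f(\OPT)$.

Memory is the largest number of items stored at any moment, including the arriving item and any expired ones. An algorithm learns about $f$ only by evaluating it on sets of stored items. It outputs only stored items and cannot recover an item that it has dropped. Our lower bounds allow unlimited computation and unlimited auxiliary memory.

We use one standard fact to deal with non-monotone functions.

\begin{lemma}
\label{lem:lovasz}
Let $O\subseteq V$ and $\eps<1/2$. Suppose that a random set $S$ contains each item of $O$ with probability at least $1-\eps$, and each other item with probability at most $\eps$. Then $\E f(S)\ge(1-2\eps)f(O)$. No independence is required.
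\end{lemma}

\begin{proof}
Convexity of the Lov\'asz extension~\cite{L83} gives $\E f(S)\ge\int_0^1f(\{e:\Pr[e\in S]\ge\xi\})\,d\xi$. The integrand is non-negative and equals $f(O)$ for $\eps<\xi\le1-\eps$.
\end{proof}

Finally, we put $\theta=\sqrt3-1$ and record that
\begin{equation}
\label{eq:theta}
\frac1\theta=1+\frac\theta2=\frac{\sqrt3+1}2,\qquad \Bigl(1+\frac1\theta\Bigr)^{-1}=1-\frac1{\sqrt3}.
\end{equation}

\section{Algorithms}
\label{sec:algo}

\subsection{A Reduction to the Offline Case}
\label{sec:reduction}

Fix an offline algorithm with expected ratio $\alpha\in(0,1]$, and let $\rho=(1/\alpha+1/\theta)^{-1}<0.43$. Assume that $1/\eps$ is an integer and at least $10$. We run one copy of the procedure below for every guess $v=(1+\eps)^i\in[1,M]$, applied to $f/v$. We describe a single copy and write $f$ for its rescaled function.

Like a smooth histogram, the procedure starts an instance at every time step and later prunes most of them. The difficulty is that the window may begin in a pruned interval. The items of that interval were compared only with older solutions, which may have expired. We therefore prune only when an old instance has stopped improving and a young one has caught up with it. We will see that the solution of the young instance can then stand in for the old solutions, at a cost proportional to their sizes, and that some old solution is small enough for this cost to be acceptable.

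\paragraph{Sieves}
Each item is \emph{marked} on arrival, independently with probability $\eps$. (Subsampling was used for non-monotone streams in~\cite{FKK18}.) A \emph{$\tau$-sieve}, adapted from~\cite{BMKK14}, holds a feasible set $X$ of marked items and a buffer of capacity $B$, to be fixed later. It \emph{wants} an offered item $e$ if $|X|<k$ and $f(e|X)\ge\tau/k$. A wanted item joins $X$ if it is marked, and joins the buffer otherwise. If the buffer has no room, the sieve discards the item and we say that it \emph{overflows}. We use the same letter for a sieve and its set.

Let $T=\{0,\eps,2\eps,\ldots,1/\eps\}$ and $\delta=\eps^3$. For $\tau\in T$, define the \emph{surplus} and the \emph{level} of a set by
\[
\sigma_\tau(X)=f(X)-\tau\sz X,\qquad \lambda_\tau(X)=\bigl\lfloor\min\{\sigma_\tau(X),1\}/\delta\bigr\rfloor .
\]
Neither $f(X)$ nor $\sigma_\tau(X)$ decreases when a $\tau$-sieve adds an item. Since $1/\delta$ is an integer,
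\begin{equation}
\label{eq:level}
\lambda_\tau(Z)\le\lambda_\tau(X)\ \text{ and }\ \sigma_\tau(X)<1\quad\Longrightarrow\quad\sigma_\tau(Z)<\min\{\sigma_\tau(X)+\delta,\,1\}.
\end{equation}
We divide every feasible set, in order of arrival, into at most $1/\eps$ \emph{chunks} of at most $\lceil\eps k\rceil$ items each.

\begin{definition}
An \emph{anchor} is a time step $a$ together with a $\tau$-sieve $P^a_\tau$ for each $\tau\in T$. Its \emph{profile} is the vector $(\lambda_\tau(P^a_\tau))_{\tau\in T}$. A \emph{candidate} for $a$ is a feasible set of the form $X$ or $X\cup Y$, where $X$ is a set of some anchor $a'\ge a$ and $Y$ is a chunk of a set of some anchor $a''\ge a$. The anchor $a$ is \emph{stable} if $\lambda_\tau(Z)\le\lambda_\tau(P^a_\tau)$ for every candidate $Z$ and every $\tau\in T$.
\end{definition}

The sieves of an anchor start empty. Apart from receiving items, they change only by being replaced with a candidate of higher level. Hence $P^a_\tau$ consists of marked items that arrived at time $a$ or later, $\sigma_\tau(P^a_\tau)\ge0$, and no coordinate of a profile ever decreases.

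\begin{definition}
Let $a\le c$ be anchors with the same profile, where $a$ is stable. Let $s$ be the least element of $T$ with $\sigma_s(P^c_s)\ge\rho-s$, and let $Q$ be the current set $P^c_s$. The \emph{bridge from $a$ to $c$} consists of
\begin{itemize}
\item frozen copies $P_\tau$ of the sieves $P^a_\tau$, $\tau\in T$, with their buffers;
\item a new $s$-sieve $R$, which starts from the set $Q$ and is offered every later item.
\end{itemize}
\end{definition}

As the surpluses $\sigma_\tau(P^c_\tau)$ are non-negative, $s$ exists and $s<\rho+\eps$.

\begin{lemma}
\label{lem:bridge}
Consider a bridge at a time when $f(R)<\rho-\eps$. Then $R$ is not full, and
\begin{align}
\eps\sum_{\tau\in T,\ \tau\ge s}\sz{P_\tau}&\le\rho-s+3\eps,\label{eq:sizes}\\
f(P_\tau|R)&\le s\sz{P_\tau}+\eps\qquad\text{for every }\tau\in T.\label{eq:replace}
\end{align}
\end{lemma}

\begin{proof}
We have $\sigma_s(R)\ge\sigma_s(Q)\ge\rho-s$, that is, $f(R)\ge\rho-s(1-\sz R)$. Since $s<1$, the hypothesis forces $s>0$ and $\sz Q\le\sz R<1-\eps$. In particular $R$ is not full and $|Q|+\lceil\eps k\rceil\le k$.

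Now consider the anchors at the moment when the bridge was built, and put $L_\tau=\sigma_\tau(P_\tau)$. The minimality of $s$ gives $\sigma_{s-\eps}(P^c_{s-\eps})<\rho-s+\eps$. The two profiles agree, so (\ref{eq:level}) gives $L_{s-\eps}<\rho-s+\eps+\delta<1$. Each $P_\tau$ is a candidate for $a$. By stability and (\ref{eq:level}) we obtain, successively for $\tau=s,s+\eps,\ldots,1/\eps$,
\[
L_\tau+\eps\sz{P_\tau}=\sigma_{\tau-\eps}(P_\tau)<\min\{L_{\tau-\eps}+\delta,\,1\}.
\]
There are at most $\eps^{-2}$ of these inequalities. Adding them and using $L_{1/\eps}\ge0$ proves (\ref{eq:sizes}).

As $L_s<1$ and $\lambda_s(Q)=\lambda_s(P_s)$, we also have $\sigma_s(Q)<1$. For every chunk $Y$ of $P_\tau$, the set $Q\cup Y$ is feasible and thus a candidate for $a$. Therefore $\lambda_s(Q\cup Y)\le\lambda_s(P_s)=\lambda_s(Q)$, and (\ref{eq:level}) yields $f(Y|Q)\le s\sz Y+\delta$. Summing over the chunks and using submodularity, we get $f(P_\tau|Q)\le s\sz{P_\tau}+\delta/\eps$. The items of $R\setminus Q$ arrived after $P_\tau$ was frozen, so they lie outside $P_\tau$. Hence $f(P_\tau|R)\le f(P_\tau|Q)$, which proves (\ref{eq:replace}).
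\end{proof}

A large threshold $\tau$ says little about the items that $P_\tau$ rejected, while a small one may make $P_\tau$ large and expensive to replace. The next lemma balances the two costs. It is the source of the constant $\sqrt3$.

\begin{lemma}
\label{lem:choose}
In the situation of Lemma~\ref{lem:bridge}, for every $\beta\in[0,1]$ there is a $\tau\in T$ with $\tau\ge s$ such that $P_\tau$ is not full and
\[
\beta\tau+(1-\beta)\rho+f(P_\tau|R)\le\rho/\theta+6\eps .
\]
\end{lemma}

\begin{proof}
Let $D=\rho-s+3\eps$, so that $0<D<3/4$. Let $n(x)$ be the number of $\tau\ge s$ in $T$ with $\sz{P_\tau}>x$. By (\ref{eq:sizes}), $\eps\int_0^\infty n(x)\,dx\le D$. For $x\ge\eps$ this gives $n(x)\le D\eps^{-2}$, while $T$ has more than $0.9\,\eps^{-2}$ elements that are at least $s$. So there is a least $\tau(x)\ge s$ in $T$ with $\sz{P_{\tau(x)}}\le x$, and it satisfies $\tau(x)\le s+\eps\,n(x)$.

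Choose $x$ uniformly from $[\eps,\eps+\theta]$. Since $x<1$, the set $P_{\tau(x)}$ is never full. By (\ref{eq:theta}),
\[
\E\,\tau(x)-\rho\le s-\rho+\frac D\theta=3\eps+\frac{\theta D}2,\qquad \E\sz{P_{\tau(x)}}\le\eps+\frac\theta2 .
\]
The first bound is positive, so it also bounds $\beta(\E\,\tau(x)-\rho)$. Therefore
\[
\E\bigl[\rho+\beta(\tau(x)-\rho)+s\sz{P_{\tau(x)}}\bigr]\le\rho+\frac\theta2(D+s)+(3+s)\eps\le\rho\Bigl(1+\frac\theta2\Bigr)+5\eps=\frac\rho\theta+5\eps .
\]
Some $x$ does at least as well as the average. Now apply (\ref{eq:replace}).
\end{proof}

For non-monotone functions we must also make room for optimal items that ended up in a buffer. We do this as in~\cite{AEF+20}.

\begin{lemma}
\label{lem:trim}
Let $U$ and $R$ be feasible sets, and let $P$ be a set such that $U$ is disjoint from $P\cup R$. Let $U_1\subseteq U$, $\beta=1-\sz{U_1}$ and $\tau\ge0$. If $f(e|P\cup R)\le\tau/k$ for all $e\in U\setminus U_1$, then $U_1\cup R$ contains a feasible set of value at least
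\[
f(U\cup P\cup R)-\beta\tau-(1-\beta)f(R)-f(P|R).
\]
\end{lemma}

\begin{proof}
Since $|U\setminus U_1|\le\beta k$, submodularity gives
\[
f(U\cup P\cup R)\le f(U_1\cup P\cup R)+\beta\tau\le f(U_1\cup R)+f(P|R)+\beta\tau .
\]
If $|R|\le\beta k$, then $U_1\cup R$ is feasible and we are done. Otherwise let $R'$ be a uniformly random subset of $R$ of size $\beta k$, and let $\nu=\beta k/|R|\ge\beta$. The average of a submodular function over the $j$-subsets of $R$ is concave in $j$, and $f(U_1)\ge f(U_1\cup R)-f(R)$ because $f(\emptyset)\ge0$. So the feasible set $U_1\cup R'$ satisfies
\[
\E f(U_1\cup R')\ge\nu f(U_1\cup R)+(1-\nu)f(U_1)\ge f(U_1\cup R)-(1-\beta)f(R).\qedhere
\]
\end{proof}

We can now state the main algorithmic result. We write $C_\eps$ for quantities of the form $2^{O(\eps^{-5})}$.

\begin{theorem}
\label{thm:main}
Let $0<\eps\le1/10$. Given an offline $\alpha$-approximation for non-negative submodular maximization under a cardinality constraint, there is a randomized sliding window algorithm for the same problem with ratio
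\[
\Bigl(\frac1\alpha+\frac{\sqrt3+1}2\Bigr)^{-1}-\eps .
\]
It stores $C_\eps(k+\log W)\log M$ items and evaluates $f$ on $C_\eps\log M$ sets per update, all of them feasible. It calls the offline algorithm once per query.

For monotone $f$ there is a deterministic version with ratio $1-1/\sqrt3-\eps$. It stores $C_\eps k\log M$ items, has the same update cost, evaluates only feasible sets, and needs no offline algorithm.
\end{theorem}

\begin{algorithm}[t]
\DontPrintSemicolon
\ForEach{arriving item $e_t$}{
  create the anchor $t$ with empty sieves, and give it the bridge from $t$ to $t$\;\label{ln:new}
  offer $e_t$ to the sieves of all anchors and to the sieve $R$ of every bridge\;
  \While{there are an anchor $a$, a candidate $Z$ for $a$ and $\tau\in T$ with $\lambda_\tau(Z)>\lambda_\tau(P^a_\tau)$}{
    restart the sieve $P^a_\tau$ from the set $Z$, with an empty buffer\;
  }
  set $d(a)\gets t$ for $a=t$ and for every anchor $a$ whose profile changed in this step\;
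  \While{there are anchors $a,b,b',c$ with $d(a)\le b<b'<c$, where $a$ and $c$ have the same profile}{
    delete all anchors strictly between $b$ and $c$, with their bridges\;
    replace the bridge of $c$ by the bridge from $a$ to $c$\;\label{ln:bridge}
  }
  delete every anchor $a\le t-W$, with its bridge\;
}
\Return (at query) the set $R$ in the bridge of the oldest anchor, and all stored live items\;
\caption{\swb$(k,W,\eps,\rho)$, for one guess of $f(\OPT)$}
\label{alg:main}
\end{algorithm}

Algorithm~\ref{alg:main} gives the procedure for one guess. Every anchor owns one bridge, and $d(a)\ge a$ is the last step in which the anchor $a$ was created or changed its profile. The first inner loop makes all anchors stable; it terminates because levels are at most $1/\delta$. Deleting anchors preserves stability, so the bridges built in the second loop are well defined. So is the bridge of Line~\ref{ln:new}, since the only candidate for a new anchor is the empty set.

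To answer a query, we run the offline algorithm on the live items stored by all the copies. We return the best set among its output and the sets $R$ reported by the copies. The rest of this subsection proves Theorem~\ref{thm:main}.

\paragraph{The number of anchors}
Call the sum of the coordinates of a profile its \emph{height}. It is an integer between $0$ and $N=|T|/\delta=O(\eps^{-5})$. Let $a_1<\cdots<a_n$ be the anchors present at the end of some step. For $i\le j$, let $H(i,j)$ be the height of $a_i$ at the end of step $a_j$. This is non-decreasing in $j$. It is non-increasing in $i$, because the profile of a stable anchor dominates the profile of every younger one. We claim that
\begin{equation}
\label{eq:height}
H(i,m)>\min\{H(i,j),\,H(j+2,m)\}\qquad\text{whenever } i\le j\text{ and }j+2\le m .
\end{equation}
Otherwise all three heights are equal. In step $a_m$ we then had $d(a_i)\le a_j$, and $a_i$ and $a_{j+2}$ had the same profile. The second loop could not have ended with $a_i,a_j,a_{j+1},a_{j+2}$ all present, a contradiction.

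By (\ref{eq:height}) and induction on $\ell$, we have $H(i,m)\ge\ell$ whenever $m-i+1\ge2^{\ell+1}-1$. Hence $n<2^{N+2}$, whatever the marks are. (This Ramsey-type count is in the spirit of factorization forests~\cite{S90}.) One copy therefore holds $C_\eps$ sieves. In each step it starts or restarts $C_\eps$ sieves and evaluates $C_\eps$ sets, all feasible.

\paragraph{The buffers}
A \emph{run} of a sieve lasts from a start or restart until the next restart or until the sieve is deleted. Whether a run wants an item does not depend on the mark of that item. So, given the history up to the start of a run, the marks of the successive items that it wants are independent coin flips. If the run overflows, then it wants more than $B$ items, and at most $k$ of the first $B$ are marked. For $B\ge2k/\eps$ the Chernoff bound shows that this has probability at most $e^{-\eps B/8}$.

The bridge used by a query involves only runs that started in the last $2W+1$ steps, and there are at most $C_\eps W$ such runs. We choose $B=O(\eps^{-1}(k+\eps^{-5}+\log W))$ so that, with probability at least $1-\eps$, none of them overflows. As there are $O(\eps^{-1}\log M)$ copies, the bounds on memory and update cost follow.

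\paragraph{The approximation ratio}
Fix a window $e_w,\ldots,e_t$ and an optimal set $O$ for it. Consider the copy in which $1\le f(O)\le1+\eps$.

Give each bridge a \emph{left end}: the previous time step for a bridge built in Line~\ref{ln:new}, and the anchor $b$ for a bridge built in Line~\ref{ln:bridge}. The left end of the bridge of an anchor is the preceding anchor if there is one, and otherwise lies before the start of the window. Creation, pruning and expiration all preserve this invariant. So if $c$ is the oldest anchor and $b$ is the left end of its bridge, then $b<w\le c$. In particular, the set $R$ of this bridge is live.

We claim that every live item was either offered to $R$, or offered to each of the runs whose frozen copies are the $P_\tau$. For a bridge from Line~\ref{ln:new} we have $w=c$, and all live items were offered to $R$. Suppose that the bridge was built from $a$ in Line~\ref{ln:bridge} of step $t_0$. The items after $t_0$ were offered to $R$. No sieve of $a$ was restarted in steps $d(a)+1,\ldots,t_0$, since a restart changes the profile. As $d(a)\le b<w$, the claim follows.

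Suppose first that there is no overflow and that $f(R)<\rho-\eps$. Let $U$ be the set of unmarked items of $O$, and let $U_1$ consist of those that lie in some buffer of the bridge. Take $\tau\ge s$ from Lemma~\ref{lem:choose} with $\beta=1-\sz{U_1}$. Neither $R$ nor $P_\tau$ is full. By the claim, each $e\in U\setminus U_1$ was rejected by one of these two sieves because its marginal gain was too small, so $f(e|P_\tau\cup R)\le\tau/k$. Put $S=U\cup P_\tau\cup R$. By Lemmas~\ref{lem:trim} and~\ref{lem:choose}, the stored live items contain a feasible set of value at least $f(S)-\rho/\theta-6\eps$.

In the remaining cases put $S=O$. Since $\alpha(1-\rho/\theta)=\rho$, we then have $\alpha(f(S)-\rho/\theta)\le\rho+\eps$, and the output has value at least $\rho-\eps$ unless there is an overflow. Thus in all cases the expected value of the output, given the marks, is at least
\[
\alpha\bigl(f(S)-\rho/\theta\bigr)-6\eps-\mathbf 1[\text{overflow}].
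\]
The set $S$ always contains the unmarked items of $O$, and all items of $S\setminus O$ are marked. Lemma~\ref{lem:lovasz} gives $\E f(S)\ge1-2\eps$. The expected value of the output is therefore at least $\rho-9\eps$, and the ratio is at least $\rho-10\eps$.

\paragraph{Monotone functions}
Here we mark every item, so that no buffers are needed, and set $\rho=1-1/\sqrt3$. We return the best of the reported sets $R$. If $f(R)<\rho-\eps$, take $\tau$ from Lemma~\ref{lem:choose} with $\beta=1$. By the claim above, every live item has marginal gain at most $\tau/k$ on $P_\tau\cup R$. Hence
\[
1\le f(O\cup P_\tau\cup R)\le f(R)+f(P_\tau|R)+\tau\le f(R)+\rho/\theta+6\eps ,
\]
so $f(R)\ge\rho-6\eps$. Rescaling $\eps$ completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
Exhaustive search has $\alpha=1$, and Buchbinder and Feldman~\cite{BF24} give a polynomial-time algorithm with $\alpha=0.401$ for non-negative submodular functions under a cardinality constraint. We obtain the following.

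\begin{corollary}
\label{cor:nonmonotone}
For every fixed $\eps>0$, non-negative submodular maximization under a cardinality constraint over sliding windows has a randomized $(1-1/\sqrt3-\eps)$-approximation that stores $O((k+\log W)\log M)$ items, evaluates only feasible sets, and uses exhaustive search at query time. It also has a randomized polynomial-time $0.259$-approximation with the same memory bound.
\end{corollary}

\subsection{An Algorithm with Square-Root Memory}
\label{sec:sqrt}

For monotone functions, Epasto et al.~\cite{ELVZ17} reach $1/2-\eps$ by scanning blocks of the stream backwards. Their method extends to non-monotone functions through Lemma~\ref{lem:trim}.

\begin{theorem}
\label{thm:sqrt}
For every fixed $\eps>0$, non-negative submodular maximization under a cardinality constraint over sliding windows has a randomized $(1/2-\eps)$-approximation that stores $O(k^2\sqrt W\log M)$ items, evaluates only feasible sets, and uses exhaustive search at query time.
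\end{theorem}

\begin{proof}
Guess the optimum and mark items as before. Cut the stream into blocks of $\lceil\sqrt W\rceil$ items, and store the current block. When a block is complete, offer its items in reverse order to a $\frac12$-sieve. This sieve passes through at most $k+1$ sets. From each of them start a $\frac12$-sieve that is offered all later items. Keep all these sieves until the block has expired. With $B=O(k)$ this respects the memory bound. At a query, return the best feasible set of stored live items.

If the window lies in the current block, the answer is exact. Otherwise let $R$ be the forward sieve that started from the set held by the backward sieve just after it was offered $e_w$. Then $R$ is live, and every live item was offered to a $\frac12$-sieve whose set at that moment was contained in $R$. Only two runs are involved, so a suitable $B=O(k)$ makes the probability of an overflow at most $\eps$.

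If $f(R)<1/2$ and there is no overflow, then $R$ is not full. Define $U$ and $U_1$ as before, using the buffers of these two runs, and put $S=U\cup R$. Lemma~\ref{lem:trim} with $P=\emptyset$ and $\tau=1/2$ gives a stored feasible set of live items of value at least $f(S)-1/2$. In the other cases put $S=O$. As before, Lemma~\ref{lem:lovasz} shows that the ratio is $1/2-O(\eps)$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

\subsection{A Hard Function}
\label{sec:function}

The lower bounds of $1/2$ in~\cite{BFS15,NTM+18,AEF+20} hide a set $O$ among identical-looking items, and end with one special item that makes everything except $O$ useless. We keep this outline but use two kinds of decoys. The \emph{early} decoys $P$ surround $O$ and conceal it, and almost all of them will have expired or been dropped by the time of the query. The \emph{late} decoys $Q$ remain available, but the special item makes them useless. Until that item arrives, the algorithm cannot tell where $P$ ends and $Q$ begins.

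Let the ground set be the disjoint union of $P$, $Q$, $O$ and $\{e^*\}$, where $|O|=k-1$. Put $h=1/k$. Let $0<\eta\le1/20$, let $Z\ge1$ be a multiple of $h$, and assume that
\begin{equation}
\label{eq:klarge}
k\ge5\eta^{-2}\ln(2Z+2).
\end{equation}
In particular $h\le\eta/4$. We describe a set $S$ by
\[
x=\min\{\sz{S\cap P},Z\},\qquad y=\min\{\sz{S\cap Q},Z\},\qquad j=|S\cap O| .
\]

The construction uses three auxiliary functions. The first is
\[
G(x,y)=\max_{0\le\xi\le1}\Bigl\{\xi\Bigl(x-\theta+\frac\eta2\Bigr)-\frac{\xi^2}2(y+\eta)\Bigr\}\qquad(x,y\ge0).
\]
The maximizer $\xi$ is $(x-\theta+\eta/2)/(y+\eta)$ clipped to $[0,1]$. Thus $G\ge0$, and the partial derivatives $G_x=\xi\in[0,1]$ and $G_y=-\xi^2/2\in[-\frac12,0]$ are Lipschitz. The second partial derivatives vanish in the interior of the region where $\xi$ is $0$ or $1$. Where $0<\xi<1$ they are at most $1/(y+\eta)$, and there $x<y+1$. Consequently, wherever they exist,
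\begin{equation}
\label{eq:G2}
G_{xx},\ G_{xy},\ G_{yy}\ \le\ \frac5{\eta(4+x+y)} .
\end{equation}

The second function is defined on multiples of $h$ by $\phi(0)=0$ and
\[
\phi(z+h)=\phi(z)+h\,\gamma(z),\qquad\text{where }\gamma(z)=\sqrt3-z+G(z,0).
\]
The function $\gamma$ is non-increasing, so $\phi$ is concave. Since $G(z,0)=\max_\xi\{\xi(z-\theta)+\eta(\xi-\xi^2)/2\}$, we have
\[
\max\{\sqrt3-z,1\}\le\gamma(z)\le\max\{\sqrt3-z,1\}+\eta/8 .
\]
Comparing the sum that defines $\phi$ with an integral, and using $\theta^2/2=2-\sqrt3$, gives
\begin{equation}
\label{eq:phi}
\phi(z)\le z+\frac{\theta^2}2+h+\frac{z\eta}8\le z+2-\sqrt3+\frac\eta2\qquad\text{for }z\le2 .
\end{equation}

The third function is a small correction. It is defined on $[0,2Z+1]$ by
\[
\Lambda(0)=0,\qquad\Lambda'(z)=\frac{5h}\eta\ln\frac{2Z+2}{1+z}.
\]
By (\ref{eq:klarge}) we have $0\le\Lambda'\le\eta$. Now let
\begin{align*}
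F_0(x,y,j)&=\phi(x+y)+hj(\sqrt3-x)+h\min\{j,1\}\,G(x,y)+\Lambda(x+y+hj),\\
F_1(x,y,j)&=3-\sqrt3+\eta+x+hj(\sqrt3-x)+\Lambda(x+y+hj).
\end{align*}
We define $f(S)=F_0(x,y,j)$ if $e^*\notin S$, and $f(S)=F_1(x,y,j)$ if $e^*\in S$.

\begin{lemma}
\label{lem:submodular}
The function $f$ is non-negative and submodular. If $Z=1$, it is also monotone.
\end{lemma}

\begin{proof}
We take differences with step $h$ in $x$ and $y$ and with step $1$ in $j$, within the box $0\le x,y\le Z$, $0\le j\le k-1$.

\emph{All second differences of $F_0$ and $F_1$, pure and mixed, are non-positive.} The terms $\phi$ and $\Lambda$ are concave functions of sums, so their second differences are non-positive. The only non-zero second difference of $hj(\sqrt3-x)$ is the mixed one in $x$ and $j$, which equals $-h^2$. This settles $F_1$. In $F_0$ it remains to account for the term $h\min\{j,1\}G$.
\begin{itemize}
\item Its second differences in $(j,j)$ and $(y,j)$ are non-positive, since $G\ge0$ and $G_y\le0$.
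\item Its second difference in $(x,j)$ is at most $h^2$, since $G_x\le1$. The term $-h^2$ above offsets it.
\item By (\ref{eq:G2}), its second differences in $(x,x)$, $(x,y)$ and $(y,y)$, taken forward from $(x,y,j)$, are at most $5h^3/(\eta(4+x+y))$. We have $\Lambda''(z)=-5h/(\eta(1+z))$ and $1+x+y+hj+2h\le4+x+y$, so the second difference of $\Lambda$ offsets them.
\end{itemize}

\emph{The difference $F_0-F_1$ is non-decreasing in $x$, $y$ and $j$.} Up to a constant it equals
\[
\phi(x+y)-x+h\min\{j,1\}\,G(x,y).
\]
The claim holds because the increments of $\phi$ are at least $h$, and $G_x\ge0$, $G_y\ge-\frac12$, $G\ge0$.

Since $hj\le1$, the function $F_1$ is non-decreasing in $x$ and $y$, and therefore so is $F_0$. Both are non-negative at $x=y=0$, so $f\ge0$. The two claims say that all marginal gains, including that of $e^*$, are non-increasing within the box. Once $x$ or $y$ reaches $Z$, further items of that kind have gain $0$, which is at most their earlier gains, and they change no other gain. So $f$ is submodular.

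Finally let $Z=1$. Items of $O$ have non-negative gains because $x<\sqrt3$. We have $G\le1$, so by (\ref{eq:phi}) the gain of $e^*$ is $F_1-F_0\ge1-y+\eta/2-h\ge0$.
\end{proof}

\begin{lemma}
\label{lem:values}
The function $f$ has the following properties.
\begin{enumerate}
\item[(i)] Suppose that $e^*\notin S$ and $\sz S\le Z$. If $j=0$, or if $j=1$ and $S\cap Q=\emptyset$, then $f(S)=\phi(\sz S)+\Lambda(\sz S)$.
\item[(ii)] We have $f(O\cup\{e^*\})\ge3$. Every singleton has value at least $h$, and every feasible set has value at most $4$.
\item[(iii)] If $S$ is feasible and disjoint from $O$, then $f(S)\le3-\sqrt3+2\eta+\sz{S\cap P}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate for $j=0$. For $j=1$ it follows from $\phi(x)+h(\sqrt3-x)+hG(x,0)=\phi(x+h)$. For (ii), $f(O\cup\{e^*\})\ge3+\eta-\sqrt3h\ge3$. The item $e^*$ has value $3-\sqrt3+\eta$, and every other item has value $\sqrt3h+\Lambda(h)\le(\sqrt3+\eta)h$. By subadditivity, a feasible set has value at most $3+2\eta$. Part (iii) follows from (\ref{eq:phi}) and $\Lambda(1)\le\eta$.
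\end{proof}

\subsection{The Space Lower Bound}
\label{sec:space}

\begin{theorem}
\label{thm:lower}
Let $0<\eps\le1/10$, $W\ge40k^3/\eps^2$ and $M\ge4k$. A randomized sliding window algorithm with ratio at least $1-1/\sqrt3+\eps$ must store more than $\eps\sqrt{W/(40k)}$ items in each of the following cases:
\begin{itemize}
\item[(A)] it works for all non-negative submodular functions, and $k\ge20\,\eps^{-2}\ln W$;
\item[(B)] it works for all non-negative monotone submodular functions, evaluates only feasible sets, and $k\ge28\,\eps^{-2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that the algorithm stores at most $m=\lfloor\eps\sqrt{W/(40k)}\rfloor$ items, and note that $m\ge k$. Let $\eta=\eps/2$. Take $Z=2W/k$ in case~(A) and $Z=1$ in case~(B). Then (\ref{eq:klarge}) holds. The stream will have $2W$ items, so in both cases every set $S$ that the algorithm may evaluate has $\sz S\le Z$. By Lemma~\ref{lem:values}(ii), the function $kf$ has its optimum in $[1,M]$ in every window. We ignore this scaling below.

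\emph{The stream.} Let $r=\lceil m/(\eta k)\rceil$ and $L=\lceil4km/\eta\rceil$. The stream begins with $r$ \emph{blocks}, each made of $k-1$ \emph{groups} of $L$ consecutive items. Their total length is
\[
r(k-1)L<\frac{2m}{\eta k}\cdot k\cdot\frac{5km}\eta=\frac{40km^2}{\eps^2}\le W .
\]
The item $e^*$ comes next, and further items bring the length to $2W$. Choose $i\in\{1,\ldots,r\}$ uniformly. Form $O$ by choosing one item from each group of block $i$, uniformly and independently. The other items of blocks $1,\ldots,i$ form $P$, and all remaining items except $e^*$ form $Q$. We query the window of length $W$ that starts with the first item of block $i$. It contains $O\cup\{e^*\}$, so its optimum is at least $3$.

\emph{A reference execution.} Fix the random bits of the algorithm. Run it on the $r$ blocks, answering every evaluation of a set $S$ by $\phi(\sz S)+\Lambda(\sz S)$. This execution does not depend on $i$ or $O$. Let $\mathcal G$ be the event that, in this execution, every item of $O$ is dropped before the first item following its group arrives. At most $m$ of the $L$ items of a group are still stored at that point, so
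\[
\Pr[\text{not }\mathcal G]\le km/L\le\eta/4 .
\]

Suppose that $\mathcal G$ holds. Then each set evaluated in the reference execution contains at most one item of $O$. If it contains one, the evaluation is made during block $i$, before any item of $Q$ has arrived. By Lemma~\ref{lem:values}(i), all the answers agree with $f$. So the real execution coincides with the reference execution until $e^*$ arrives.

\emph{The value of the output.} Let $m_i$ be the number of items of block $i$ that are stored at the end of the reference execution. Then $\E\,m_i\le m/r\le\eta k$. If $\mathcal G$ holds, the output contains no item of $O$. It also contains at most $m_i$ items of $P$, because the blocks before $i$ have expired. By Lemma~\ref{lem:values}, its expected value is at most
\[
3-\sqrt3+2\eta+\E\,m_i/k+4\Pr[\text{not }\mathcal G]\le3-\sqrt3+4\eta .
\]
This holds for every choice of the random bits. Hence for some fixed $i$ and $O$ the ratio of the algorithm is at most $(3-\sqrt3+2\eps)/3<1-1/\sqrt3+\eps$.
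\end{proof}

Together with the algorithms, this gives the optimal ratio for every sublinear memory exponent.

\begin{corollary}
\label{cor:all}
Fix $\mu\in[0,1)$, and consider randomized sliding window algorithms that store $W^\mu\cdot\mathrm{poly}(k,\log W,\log M)$ items and have unlimited computation. In each of the settings (A) and (B), the supremum of the ratios that they can guarantee for all $k$, $W$ and $M$ is $1-1/\sqrt3$ if $\mu<1/2$, and $1/2$ if $\mu\ge1/2$.
\end{corollary}

\begin{proof}
The algorithms are those of Corollary~\ref{cor:nonmonotone} and Theorem~\ref{thm:sqrt}. For $\mu<1/2$, apply Theorem~\ref{thm:lower} with $k=\lceil28\,\eps^{-2}\ln W\rceil$, $M=4k$ and $W\to\infty$.

The bound of $1/2$ is known for standard streams~\cite{NTM+18,AEF+20}; we recall the argument in our model. Take $W$ items, of which the last is $e^*$, and let $O$ be a random set of $k-1$ of the others. Let $f(S)=|S\cap O|+k$ if $e^*\in S$, and $f(S)=|S\cap O|+\min\{|S\setminus O|,Zk\}$ otherwise, with $Z$ as in the proof of Theorem~\ref{thm:lower}. This function is submodular, and monotone if $Z=1$. Before $e^*$ arrives, every permitted evaluation returns $|S|$. An algorithm that stores $m$ items therefore obtains expected value at most $k+km/(W-1)$, while the optimum is $2k-1$. Let $W\to\infty$ and then $k\to\infty$.
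\end{proof}

\paragraph{Summary}
In settings (A) and (B), expiration lowers the optimal small-memory ratio from $1/2$ to $1-1/\sqrt3$, and the loss disappears exactly at memory exponent $1/2$. Our results leave open the optimal ratio for monotone functions when infeasible sets may be evaluated, the optimal polynomial-time ratio for non-monotone functions, and whether the memory in Theorem~\ref{thm:main} can be made polynomial in $1/\eps$.

\end{document}
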